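# Competitive Safety-Preserving Control for Continuous-Time Linear Systems: Sharp Bounds on the Number of Takeovers

Claude

*Autonomous unpublished manuscript*

## Abstract

A safety-preserving controller lets a performance controller drive the plant and takes over when the constraints are threatened. We determine how many times more takeovers it needs, in the worst case, than a supervisor that knows the future but must tolerate state errors of size $\varepsilon$. The plant is a controllable $n$-dimensional linear system with bounded disturbances and compact convex constraints that can be met forever with some slack. The state is measured exactly, the performance controller can be evaluated at any state, and takeovers are counted in time windows long enough for one recovery maneuver.

For affine performance controllers the optimal ratio is $\Theta\big(n\ln(1+1/(n\varepsilon^2))\big)$, and a deterministic controller attains it. For locally Lipschitz performance controllers and $n\ge2$, it is $(\Theta(1)/\varepsilon)^n$ without randomization. With randomization it is $n\ln(1/\varepsilon)+O(n)$, provided the environment does not react to the random choices. One hybrid controller attains all three bounds. It is safe against every disturbance, and it starts a takeover only near the boundary of the discriminating kernel or of the input set.

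## 1 Introduction

Controllers designed for performance often come with no guarantee that state and input constraints will hold. A common remedy is a second controller that overrides the first when necessary. Every override disturbs the task and loads the actuators, so overrides should be rare.

The *discriminating kernel* is the set of states from which the constraints can be enforced against all disturbances [2]. It tells us how long a takeover can be postponed. Kaynama, Mitchell, Oishi and Dumont [1] approximate this set by ellipsoids and build a hybrid controller with a performance mode and a safety mode. They observe that it may switch excessively, and that dwell-time conditions cannot simply be added to it without losing safety. As a heuristic remedy they blend the two inputs. This leaves a basic question open: how few takeovers can a safe controller achieve?

Postponing each takeover does not answer it. The controller of [1] can intervene forever where one intervention would have sufficed (Section 6). The number of takeovers also depends on *where the plant is handed back*.

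In this paper we treat the choice of that state as an online search. The controller proposes a trajectory of the unsupervised closed loop, merges the plant with it, and releases the plant. If the trajectory later approaches the constraints, the failure rules out other proposals as well. The control problem is to merge exactly and safely, under unknown disturbances, with a trajectory that may fail at any moment. We solve it from any state at a prescribed small distance inside the kernel, and we show that the resulting number of takeovers is of the best possible order.

Section 2 formulates the problem and Section 3 gives the search algorithms. Section 4 describes the offline data. Section 5 presents the controller and the main theorems. Section 6 gives examples and Section 7 concludes.

### 1.1 Other Related Work

Switching to a trusted controller, and switching back, is the basis of Simplex architectures [3]. Predictive safety filters reduce chattering by penalizing corrections over several steps [4]. Barrier-function controllers can create spurious equilibria [5]. To our knowledge, no earlier safety controller comes with a bound on its number of takeovers relative to the best in hindsight. Competitive control [6] compares with a clairvoyant policy, but for quadratic cost and without hard constraints.

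Steering the plant toward a simulated closed loop is the idea behind model-recovery anti-windup [7]. Counterfactual tracking has recently been used to bound regret for convex costs [8]. Our retreat law is a regularized form of extremal aiming [9], applied to a tube indexed by a pseudo-time as in [1].

The search techniques are classical. The closest precedent is online tracking [10], which uses cutting planes to minimize the number of updates of an estimate that can be reset instantly. Phases, random candidates and the harmonic lower bound come from uniform task systems [11]. Centers of gravity and coordinatewise lower bounds come from convex optimization [12]. Our contribution is to carry these bounds, in both directions, to constrained differential games.

### 1.2 Summary of Contributions

For controllable linear plants with strictly feasible convex constraints, we construct a safe, exact hand-back maneuver. Its duration is logarithmic in the inverse distance to the boundary. It turns a bound on failed proposals into a bound on takeovers (Theorem 1). We prove matching lower bounds on a plant whose constraint sets are Euclidean balls (Theorem 2).

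With the state constraint scaled into the unit ball and $\varepsilon\le1/9$, the optimal ratios in the worst case over such plants are as follows.

| Performance controller | Deterministic | Randomized, non-reactive environment |
|---|---|---|
| Affine, possibly time-varying | $\Theta\big(n\ln(1+\frac1{n\varepsilon^2})\big)$ | $\Theta\big(n\ln(1+\frac1{n\varepsilon^2})\big)$ |
| Locally Lipschitz, $n\ge2$ | $(\Theta(1)/\varepsilon)^n$ | $n\ln\frac1\varepsilon+O(n)$ |

We take the safe set as given and do not address its computation.

## 2 Problem Formulation

Consider the plant
$$\dot x=Ax+Bu+Gv,\qquad x(0)=x_0\in\mathbb R^n. \tag{1}$$
The constraints are $x\in\mathcal K$ and $u\in\mathcal U$, with both sets compact and convex. The disturbance is measurable and takes values in a compact set $\mathcal V$.

Norms are Euclidean, and $\mathcal B(r)$ is the closed ball of radius $r$ about the origin. The symbols $\oplus$ and $\ominus$ denote Minkowski sum and erosion, and $\Pi_S$ is the projection onto a closed convex set $S$. We scale the state so that $\mathcal K\subseteq\mathcal B(1)$.

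### 2.1 Preliminaries

For an input set $\mathcal U'$, let
$$H_{\mathcal U'}(x,p):=\langle p,Ax\rangle+\min_{u\in\mathcal U'}\langle p,Bu\rangle+\max_{v\in\mathcal V}\langle p,Gv\rangle .$$
A compact set is *robust controlled-invariant* if $H_{\mathcal U}(x,p)\le0$ whenever $p$ is an outward proximal normal to it at $x$. The infinite-horizon discriminating kernel $\operatorname{Disc}(\mathcal K,\mathcal U,\mathcal V)$ is the largest such subset of $\mathcal K$ [2]. Since $H_{\mathcal U}$ is affine in $x$, the condition passes to convex hulls. In particular, the kernel is convex.

**Assumption 1.** The pair $(A,B)$ is controllable, and $\mathcal C\subseteq\mathcal K$ is compact, convex and robust controlled-invariant. There are $\delta\in(0,1]$ and a nonempty compact convex set $\mathcal C_{\rm c}$ such that:

- $\mathcal C_{\rm c}\oplus\mathcal B(\delta)\subseteq\mathcal C$ and $\mathcal U_{\rm c}:=\mathcal U\ominus\mathcal B(\delta)\neq\emptyset$;
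- $H_{\mathcal U_{\rm c}}(x,p)\le-\delta$ whenever $p$ is a unit outward normal to $\mathcal C_{\rm c}$ at $x$.

Proposition 3 shows that $\mathcal C$ can be the entire kernel whenever the constraints can be met with some slack.

The *clearance* of a state and an input is
$$d(x,u):=\min\{\operatorname{dist}(x,\mathcal C^c),\operatorname{dist}(u,\mathcal U^c)\},$$
where the superscript denotes the complement. It is concave on $\mathcal C\times\mathcal U$, and it changes by at most $\max\{\|\Delta x\|,\|\Delta u\|\}$ under a perturbation. We fix a threshold $\eta\in(0,\delta/4]$, which may be arbitrarily small, and assume $\operatorname{dist}(x_0,\mathcal C^c)\ge\eta$.

### 2.2 Counting Takeovers

A *performance controller* is a continuous map $\kappa(t,x)$ that is Lipschitz in $x$ on bounded sets of $(t,x)$. It is *affine* if $\kappa(t,x)=F(t)x+r(t)$. An *environment* is a pair $(\kappa,v)$. A *free trajectory* is a solution of
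$$\dot y=Ay+B\kappa(t,y)+Gv(t).$$
The performance controller is allowed to operate in the open set
$$\Omega(t):=\{x: d(x,\kappa(t,x))>\eta\}.$$

A *filter* chooses $u(t)$, possibly at random, from $x(s)$ and $\kappa(s,\cdot)$ for $s\le t$. It is *safety-preserving* if it keeps $x\in\mathcal K$ and $u\in\mathcal U$ in every environment. A filter can simulate a copy $y$ of the plant with any input $u_y$ without measuring $v$, because
$$\tfrac{d}{dt}(y-x)=A(y-x)+B(u_y-u). \tag{2}$$

Fix $\tau>0$, and call an interval $[t,t+\tau)$ a *window*.

**Definition 1 (Takeover Count).** $J(T)$ is the least number of windows outside which $u(t)=\kappa(t,x(t))$ for almost every $t\in[0,T]$.

A long takeover therefore counts several times, and the total override time is at most $\tau J(T)$.

**Definition 2 (Robust Free Trajectory).** Let $\varepsilon\in(0,1]$. A free trajectory $y$ is *$\varepsilon$-robust* on an interval $I$ if the following holds for each $s\in I$: every free trajectory within distance $\varepsilon$ of $y(s)$ at time $s$ lies in $\Omega(t)$ for all $t\in I$ with $t\ge s$. If such a $y$ exists, $I$ is *clear*.

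If the free dynamics amplify errors by a bounded factor and $\kappa$ is uniformly Lipschitz, robustness follows from an extra clearance proportional to $\varepsilon$.

**Definition 3 (Clairvoyant Count).** Consider all trajectories $(x^*,u^*)$ of (1) in $\mathcal C\times\mathcal U$, chosen with full knowledge of the environment. Then $J^*(T)$ is the least number of windows that can be removed from $[0,T]$ so that one such trajectory is free and $\varepsilon$-robust on each remaining interval.

A filter is *$R$-competitive* for a class of performance controllers if, for some constant $b$,
$$\mathbb E\,J(T)\le R\,J^*(T)+b$$
for all $T$, all admissible $x_0$, and all environments in the class. The environment is fixed independently of the filter's random choices. Some robustness requirement on the benchmark is unavoidable, since the lower bounds of Theorem 2 diverge as $\varepsilon\to0$.

## 3 Abstract Algorithms for Choosing the Hand-Back Trajectory

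The search runs in *phases*. During a phase it maintains one free trajectory $y$, the *proposal*. The proposal *fails* at the first time, from its issue onward, at which $y(t)\notin\Omega(t)$. Until then it is *live*.

After a failure, either a new proposal is issued at once or the phase is complete. A completed phase $[t_0,t_1]$ is followed by a *pause* $[t_1,t_1+\tau)$, and then by the next phase. We write $y_z$ for the free trajectory with $y_z(t_0)=z$.

### 3.1 General Performance Controllers

Let $Z$ be an $\varepsilon$-net of $\mathcal B(1)$ with $|Z|\le(3/\varepsilon)^n$. At the start of a phase, order $Z$ either in a fixed way or uniformly at random. At time $t$, propose $y_z$ for the first $z$ such that $y_z(s)\in\Omega(s)$ for all $s\in[t_0,t]$. The phase is complete when no such $z$ remains.

**Proposition 1.** *No completed phase lies in a clear interval. A phase issues at most $(3/\varepsilon)^n$ proposals. With a fresh random order, it issues at most $1+n\ln(3/\varepsilon)$ in expectation, conditionally on the past.*

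*Proof.* Suppose $x^*$ is $\varepsilon$-robust on an interval containing $[t_0,t_1]$. Some $z\in Z$ is within $\varepsilon$ of $x^*(t_0)$. Then $y_z$ remains in $\Omega$ through time $t_1$, so the phase is not complete at $t_1$.

Each candidate is proposed at most once. Given $t_0$, the exit times of the candidates depend only on the environment. The $j$th candidate is proposed only if its exit time strictly exceeds those of the first $j-1$. By symmetry this has probability at most $1/j$. Summing over $j$ gives the last bound. ∎

### 3.2 Affine Performance Controllers

Here $\Omega(t)$ is convex and $y_z(t)=y_0(t)+\Phi(t,t_0)z$, where $\Phi$ is the transition matrix of $A+BF(t)$. Let $\gamma_\sigma$ be the Gaussian measure $N(0,\sigma^2I)$, and set
$$\sigma^2:=\frac{\varepsilon^2}{4}+\frac1n,\qquad \Psi:=\Big\lfloor\frac52\,n\ln\Big(1+\frac4{n\varepsilon^2}\Big)\Big\rfloor .$$

Start with $P_0=\mathbb R^n$. The $j$th proposal is $y_{z_j}$, where $z_j$ is the centroid of $\gamma_\sigma$ restricted to $P_{j-1}$. When it fails, at time $t$, choose $p\ne0$ such that $\langle p,x-y_{z_j}(t)\rangle\le0$ for all $x\in\Omega(t)$. Put
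$$g_j:=\frac{\Phi(t,t_0)^{T}p}{\|\Phi(t,t_0)^{T}p\|},\qquad P_j:=\{z\in P_{j-1}:\langle g_j,z-z_j\rangle\le0\}.$$
The phase is complete at failure number $\Psi+1$.

**Proposition 2.** *For affine performance controllers, no phase completed under this rule lies in a clear interval.*

*Proof.* See Appendix A. ∎

Define
$$R:=\begin{cases}\Psi+2&\text{for the affine rule},\\ 1+(3/\varepsilon)^n&\text{for the net in a fixed order},\\ 2+n\ln(3/\varepsilon)&\text{for the net in a random order}.\end{cases} \tag{3}$$

**Corollary 1.** *Under each rule, the expected total number of proposals and pauses that begin in $[0,T]$ is at most $R\,(J^*(T)+1)$.*

*Proof.* Take windows that attain $J^*(T)$. By Propositions 1 and 2, every phase completed by time $T$ meets one of them. Phases are separated by pauses of length $\tau$, so no window meets two phases. Hence at most $J^*(T)+1$ phases begin in $[0,T]$. Each contributes at most $R$ in conditional expectation. ∎

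## 4 Analysis Algorithm: Offline Phase

The offline data depend on the plant and on $\eta$, but not on $\kappa$ or $\varepsilon$.

### 4.1 The Safe Set and Its Core

**Proposition 3.** *Suppose $(A,B)$ is controllable and, for some $\delta'>0$,*
$$\mathcal D:=\operatorname{Disc}(\mathcal K\ominus\mathcal B(\delta'),\,\mathcal U\ominus\mathcal B(\delta'),\,\mathcal V)\ne\emptyset.$$
*Then Assumption 1 holds with $\mathcal C=\operatorname{Disc}(\mathcal K,\mathcal U,\mathcal V)$.*

*Proof.* Choose $F_0$ with $A+BF_0$ Hurwitz. Let $\mathcal E$ be a sublevel set of a quadratic Lyapunov function for this matrix, so small that $\mathcal E$ and $F_0\mathcal E$ lie in $\mathcal B(\delta'/2)$. For some $c>0$, every unit normal $p$ at a point $e\in\partial\mathcal E$ satisfies $\langle p,(A+BF_0)e\rangle\le-c$.

A normal to a Minkowski sum is normal to both summands. At a boundary point $x+2e$ of $\mathcal D\oplus2\mathcal E$, add $2F_0e$ to the minimizing input for $\mathcal D$ at $x$. This shows that $\mathcal D\oplus2\mathcal E\subseteq\mathcal K$ is robust controlled-invariant, so it lies in $\mathcal C$.

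For $\mathcal C_{\rm c}:=\mathcal D\oplus\mathcal E$, the same argument gives $H_{\mathcal U\ominus\mathcal B(\delta'/2)}\le-c$ on unit normals. Take $\delta$ to be the least of $1$, $c$, $\delta'/2$ and the inradius of $\mathcal E$. ∎

For $\lambda\in(0,1]$ define
$$\mathcal C_\lambda:=\lambda\mathcal C_{\rm c}\oplus(1-\lambda)\mathcal C,\qquad \mathcal U_\lambda:=\lambda\mathcal U_{\rm c}\oplus(1-\lambda)\mathcal U .$$
Every point of $\mathcal C_\lambda\times\mathcal U_\lambda$ has clearance at least $\lambda\delta$. Averaging the two normal conditions in Assumption 1 gives
$$H_{\mathcal U_\lambda}(x,p)\le-\lambda\delta\quad\text{for every unit outward normal $p$ to $\mathcal C_\lambda$ at $x$}. \tag{4}$$

With $\bar u:=\max_{u\in\mathcal U}\|u\|$, set
$$\lambda_0:=\frac\eta6,\qquad \rho:=\frac{\lambda_0\delta}{4(1+\|A\|)},\qquad \nu:=\frac{\rho\lambda_0\delta}{2(1+\bar u^2)} .$$

### 4.2 The Hand-Back Schedule

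By controllability, there are continuous matrix functions $X$ and $W$ on $[0,1]$ with
$$\dot X=AX+BW,\qquad X(0)=I,\qquad X(1)=0.$$
Let $\Gamma\ge1$ bound their operator norms. Define
$$L:=\left\lceil\frac{\ln(1+\delta/\eta)}{\ln(1+\delta/(4\Gamma))}\right\rceil,\qquad a_0:=1,\qquad a_j:=\frac\eta\delta\Big[\Big(1+\frac\delta{4\Gamma}\Big)^{L-j}-1\Big]\quad(1\le j\le L).$$
These weights decrease from $1$ to $a_L=0$, and they satisfy
$$a_{j-1}-a_j\le\frac{\eta+\delta a_j}{4\Gamma}. \tag{5}$$
The duration of a complete maneuver is
$$\tau_0:=\frac8\delta\ln\frac6\eta+L=O\Big(\frac\Gamma\delta\ln\frac1\eta\Big).$$

## 5 Synthesis Algorithm: Online Phase

A maneuver has two parts. The plant first retreats toward the core, where it has spare control authority. It then spends that authority to merge with the proposal.

For a retreat starting at time $t'$, let the pseudo-time be $\lambda(t):=\min\{1,\lambda_0e^{\delta(t-t')/8}\}$. Let $\xi$ solve (1) under the feedback
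$$u_\xi:=\Pi_{\mathcal U_\lambda}\big(-\nu^{-1}B^{T}(\xi-\Pi_{\mathcal C_\lambda}\xi)\big). \tag{6}$$
This law is Lipschitz in $\xi$ and continuous in time.

**Proposition 4 (Retreat).** *If $\operatorname{dist}(\xi(t'),\mathcal C^c)\ge\eta/2$, then $d(\xi(t),u_\xi(t))\ge\frac34\lambda(t)\delta$ for every disturbance and all $t\ge t'$.*

*Proof.* Fix $c\in\mathcal C_{\rm c}$ and write $\xi(t')=\lambda_0c+(1-\lambda_0)c'$. Then
$$\|c'-\xi(t')\|\le\frac{2\lambda_0}{1-\lambda_0}\le\frac\eta2.$$
Hence $c'\in\mathcal C$ and $\xi(t')\in\mathcal C_{\lambda_0}$.

Let $\psi(t):=\operatorname{dist}(\xi(t),\mathcal C_{\lambda(t)})$. The set $\mathcal C_\lambda$ moves with Hausdorff speed at most $2\dot\lambda\le\lambda\delta/4$, so $\psi$ is locally Lipschitz. When $\psi>0$, put $p:=(\xi-\Pi_{\mathcal C_\lambda}\xi)/\psi$. The input (6) minimizes $\psi\langle p,Bu\rangle+\nu\|u\|^2/2$ over $\mathcal U_\lambda$. Therefore
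$$\langle p,Bu_\xi\rangle\le\min_{u\in\mathcal U_\lambda}\langle p,Bu\rangle+\frac{\nu\bar u^2}{2\psi}.$$
Applying (4) at $\Pi_{\mathcal C_\lambda}\xi$ gives, at almost every time with $\psi>0$,
$$\dot\psi\le-\lambda\delta+\|A\|\psi+\frac{\nu\bar u^2}{2\psi}+\frac{\lambda\delta}4 .$$
For $\psi\in[\rho/2,\rho]$, the two middle terms are at most $\lambda_0\delta/4$ and $\lambda_0\delta/2$, so $\dot\psi\le0$. Since $\psi(t')=0$, we have $\psi\le\rho\le\lambda\delta/4$ at all times. The claim follows because $\mathcal C_\lambda\times\mathcal U_\lambda$ has clearance at least $\lambda\delta$. ∎

Suppose that at time $t''$ we have $\lambda=1$ and $x=\xi$, and a proposal $y$ is live. From then on, $\xi$ continues under (6) as a simulated copy, using (2). For $j=1,\dots,L$, let
$$\theta_j:=t''+j-1,\qquad \zeta_j:=(a_{j-1}-a_j)\big(\xi(\theta_j)-y(\theta_j)\big).$$
On $[\theta_j,\theta_j+1)$, apply
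$$u=a_ju_\xi+(1-a_j)\kappa(t,y)+W(t-\theta_j)\zeta_j. \tag{7}$$

**Proposition 5 (Exact Hand-Back).** *For every disturbance, the law (7) keeps $d(x,u)\ge\eta/2$ up to and including any time at which $y$ fails. If $y$ does not fail during the maneuver, then $x(t''+L)=y(t''+L)$.*

*Proof.* We claim that, on the $j$th interval,
$$x=a_j\xi+(1-a_j)y+X(t-\theta_j)\zeta_j. \tag{8}$$
The right side solves (1) with input (7), because $\xi$ and $y$ see the same disturbance and their weights sum to one. It equals $a_{j-1}\xi+(1-a_{j-1})y$ at the left endpoint and $a_j\xi+(1-a_j)y$ at the right endpoint. Induction from $a_0=1$ proves (8), and $a_L=0$ gives the final equality.

Until $y$ fails, $d(y,\kappa(t,y))\ge\eta$. Also $d(\xi,u_\xi)\ge3\delta/4$ and $\|\xi-y\|\le2$. Concavity of $d$, the bound $\eta\le\delta/4$ and (5) give
$$d(x,u)\ge\tfrac34\delta a_j+(1-a_j)\eta-2\Gamma(a_{j-1}-a_j)\ge\eta+\tfrac12\delta a_j-\tfrac12(\eta+\delta a_j)=\tfrac12\eta .\qquad∎$$

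### 5.1 The Safety-Preserving Hybrid Controller

The controller has three modes.

| Mode | Input | Transitions |
|---|---|---|
| $q_{\rm perf}$ | $\kappa(t,x)$ | to $q_{\rm safe}$ when $x\notin\Omega(t)$ |
| $q_{\rm safe}$ | (6), with $\xi=x$ | to $q_{\rm back}$ when $\lambda=1$ and a proposal is live |
| $q_{\rm back}$ | (7) | to $q_{\rm safe}$ if the proposal fails; otherwise to $q_{\rm perf}$ after time $L$ |

It starts in $q_{\rm perf}$. Every entry into $q_{\rm safe}$ starts a new retreat with $\lambda=\lambda_0$. A proposal that fails during $q_{\rm safe}$ does not interrupt the retreat. The search of Section 3 begins at the first entry into $q_{\rm safe}$ and runs from then on.

**Theorem 1 (Competitive Safety-Preserving Controller).** *Let Assumption 1 hold, with $\eta\in(0,\delta/4]$, $\operatorname{dist}(x_0,\mathcal C^c)\ge\eta$, $\varepsilon\in(0,1]$ and $\tau\ge\tau_0$. Use either rule of Section 3.1 or, if $\kappa$ is affine, the rule of Section 3.2.*

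1. *For every environment and every outcome of the random choices, $x(t)\in\mathcal C\subseteq\mathcal K$ and $u(t)\in\mathcal U$ for all $t\ge0$. There are finitely many transitions in bounded time.*
2. *The controller leaves $q_{\rm perf}$ only when $d(x,\kappa(t,x))\le\eta$.*
3. *For every fixed environment and every $T$, with $R$ given by (3),*
$$\mathbb E\,J(T)\le R\,\big(J^*(T)+1\big).$$

*Proof.* At each entry into $q_{\rm safe}$ we have $\operatorname{dist}(x,\mathcal C^c)\ge\eta/2$. At time zero this holds by assumption. On entry from $q_{\rm perf}$ it holds by continuity, and on entry from $q_{\rm back}$ by Proposition 5. By induction over the transitions, Propositions 4 and 5 give positive clearance in $q_{\rm safe}$ and $q_{\rm back}$. In $q_{\rm perf}$ the guard ensures it.

Each phase has finitely many proposals, and each completed phase is followed by a pause of length $\tau$. Transitions therefore cannot accumulate. This proves the first claim. The second holds by construction.

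For the third, note that the mode is $q_{\rm safe}$ whenever a proposal is issued. Indeed, after a hand-back $x=y$ throughout $q_{\rm perf}$, so that mode ends exactly when the proposal fails. Within time $(8/\delta)\ln(6/\eta)$ of the issue we have $\lambda=1$. If the proposal stays live, the mode is $q_{\rm perf}$ within time $\tau_0\le\tau$ of the issue, and it remains so until the proposal fails.

Every override instant thus lies in a pause or in a window that starts at the issue of a proposal. Corollary 1 bounds the number of these windows. ∎

The ratio does not depend on the plant matrices, the horizon, or the Lipschitz constant of $\kappa$. The plant determines the minimal window length $\tau_0$. For the deterministic rules the bound holds along every realized signal, so it also covers disturbances that react to the control.

### 5.2 Optimality

**Theorem 2 (Lower Bounds).** *Consider $\dot x=u+v$ in $\mathbb R^n$, with $\mathcal K=\mathcal C=\mathcal U=\mathcal B(1)$ and $\mathcal V=\mathcal B(1/4)$. Let $\eta\le1/16$, $\varepsilon\le1/9$ and $\tau\ge1$. Suppose a safety-preserving filter, possibly randomized, is $R$-competitive.*

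*(a) For the class of affine performance controllers,*
$$R\ge\frac1{324}\,n\ln\Big(1+\frac1{n\varepsilon^2}\Big).$$
*If $\eta\le\varepsilon/4$, open-loop commands $\kappa=r(t)$ already force $R\ge\frac n2\big\lfloor\log_3\frac1{12n\varepsilon}\big\rfloor$.*

*(b) For the class of all performance controllers and $n\ge2$,*
$$R\ge n\ln\frac1{6\varepsilon}-1.$$
*If, in addition, the filter is deterministic, then $R\ge(6\varepsilon)^{-n}-1$.*

*Proof.* See Appendix B. ∎

This plant satisfies Assumption 1 with $\mathcal C_{\rm c}=\{0\}$ and $\delta=1/4$. Theorems 1 and 2 therefore establish the table in Section 1.2.

### 5.3 Remarks & Other Considerations

#### 5.3.1 Convergence Is Preserved

Let $v=0$ and let $\kappa$ be time-invariant. Suppose the free system has a globally asymptotically stable equilibrium in $\Omega$. If $\varepsilon$ is small enough, this equilibrium is $\varepsilon$-robust on $[0,\infty)$, so no phase is ever completed. After finitely many takeovers, the plant follows a free trajectory forever and converges to the equilibrium. The filter need not know where the equilibrium is.

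#### 5.3.2 Cheaper Search Rules

Exact centroids are expensive, but other cutting-plane rules can be substituted. The perceptron update is $z_1=0$, $z_{j+1}=z_j-\varepsilon g_j$. Within a clear interval, inequality (9) of Appendix A shows that each failure lowers $\|z_j-z^*\|^2$ by at least $\varepsilon^2$. Ending a phase at failure $\lfloor\varepsilon^{-2}\rfloor+1$ therefore gives $R=2+\varepsilon^{-2}$. This is independent of the dimension, and it is of optimal order when $n\varepsilon^2\ge1$.

The net rule simulates exponentially many trajectories. One can instead draw $M$ independent candidates per phase from any distribution. Suppose that, at every instant of the supervisor's free intervals, the states that would stay in $\Omega$ for the rest of the interval have probability at least $1/M$. Then
$$\mathbb E\,J(T)\le1.6\,(2+\ln M)\,(J^*(T)+1).$$
Indeed, a phase starting in such an interval misses those states with conditional probability at most $1/e$. The number $N$ of phases is at most $1+T/\tau$ and satisfies $\mathbb EN\le J^*+1+\mathbb EN/e$. Each phase costs at most $2+\ln M$ in conditional expectation, as in Proposition 1.

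#### 5.3.3 Scope

The results assume an exact model and exact, continuous state measurements. The lower bounds use free dynamics that never forget their initial state. They are worst-case statements, and a smaller ratio may be possible for a particular loop that settles quickly compared with $\tau$.

## 6 Example Application

Let $\dot x=u$ with $\mathcal K=\mathcal C=\mathcal U=[-1,1]$. Take $\mathcal C_{\rm c}=\{0\}$, $\delta=1/2$, $\eta=1/8$ and $\varepsilon=1/4$.

First let $x_0=1/2$ and $\kappa(t)=\frac14e^{-t/4}$, a command with total displacement $1$. The switching and blending laws of [1] release the plant in an interval $(-b,b)$, where we take $1/2<b\le1$. The state reaches $b$ in finite time and never falls below it again, because the command is positive. From then on $u\ne\kappa$ almost everywhere, so $J(T)$ grows linearly in $T$.

A supervisor that moves once to $-1/2$ shows that $J^*\le1$. The controller of Theorem 1, with the affine rule, takes over at $x=7/8$, when the remaining displacement is $5/8$. Its first proposal, $z_1=0$, never fails. It makes exactly one takeover.

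Always returning to the center is not sufficient either. Let $x_0=0$, and let $\kappa$ consist of widely spaced pulses with $|\kappa|\le1/2$. Each pulse moves the state up by $9/8$ and back. A filter that recenters the plant after each pulse must intervene at every pulse. A supervisor that moves once to $-9/16$ never intervenes again. Here $\Psi=10$, so Theorem 1 gives $J(T)\le24$ for all $T$.

## 7 Conclusions & Future Work

For controllable linear plants with strictly feasible convex constraints, a safety controller can wait until the state is near the boundary of the discriminating kernel and still achieve the best worst-case order of takeovers relative to a robust clairvoyant supervisor. It does so by choosing the hand-back trajectory in the light of earlier failures. Affine performance controllers need no randomization. For general ones, randomization reduces the ratio from exponential to linear in the dimension, as long as the environment does not react to it.

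The hand-back maneuver relies on superposition and convexity. It remains open which nonlinear plants admit such a maneuver, and how the ratios change under measurement noise.

## Appendix A: Proof of Proposition 2

We use two published facts.

- **Grünbaum's inequality [13].** For a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$.
- **Šidák's inequality [14].** For a centered Gaussian measure, the measure of an intersection of origin-symmetric slabs is at least the product of their measures.

Suppose the start of a phase and its first $k$ failures lie in an interval on which $x^*$ is $\varepsilon$-robust. Put $z^*:=x^*(t_0)$, so that $\|z^*\|\le1$. At the $j$th failure, $y_z(t)\in\Omega(t)$ for all $z$ within $\varepsilon$ of $z^*$. Hence $\langle g_j,z-z_j\rangle\le0$ for these $z$, that is,
$$\langle g_j,z_j-z^*\rangle\ge\varepsilon. \tag{9}$$
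It follows that $P_k\supseteq z^*+Q$, where
$$Q:=\{w:|\langle g_j,w\rangle|\le\varepsilon\text{ for all }j\le k\}.$$

Let $\sigma_0:=\varepsilon/2\le\sigma$. Each slab defining $Q$ has $\gamma_{\sigma_0}$-measure greater than $0.95$. We use in turn the symmetry of $Q$, a pointwise comparison of densities, and Šidák's inequality:
$$\gamma_\sigma(z^*+Q)\ge e^{-1/(2\sigma^2)}\gamma_\sigma(Q)\ge e^{-1/(2\sigma^2)}\Big(\frac{\sigma_0}\sigma\Big)^n\gamma_{\sigma_0}(Q)\ge e^{-1/(2\sigma^2)}\Big(\frac{\sigma_0}\sigma\Big)^n0.95^k .$$

Grünbaum's inequality gives $e^{-k}\le\gamma_\sigma(P_k)\le(1-1/e)^k$. The lower bound holds for any cuts and shows that the centroids exist.

Put $\chi:=4/(n\varepsilon^2)$. Since $\ln\big(0.95/(1-1/e)\big)>2/5$, comparing the estimates yields
$$\frac25k\le\frac1{2\sigma^2}+\frac n2\ln\frac{\sigma^2}{\sigma_0^2}=\frac n2\Big(\frac\chi{1+\chi}+\ln(1+\chi)\Big)\le n\ln(1+\chi).$$
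Thus $k\le\Psi$, and the phase is not complete. ∎

## Appendix B: Proof of Theorem 2

Take $x_0=0$ and $v=0$. A *test* is a finite segment of $\kappa$ whose flow map from start to finish is the identity. By reparametrizing time, we arrange that $\kappa$ is continuous, vanishes at both ends of the test, and has norm at most $1/2$ on $\mathcal K$. A test *ejects* a point if the free trajectory from that point leaves $\mathcal K$.

Tests are separated by idle periods of length $\tau$, during which $\kappa=0$. If a test ejects the state that the filter holds at its start, the filter must override on a subset of positive measure of that test. No window meets two tests. Hence $J$ is at least the number of such ejections.

The environment consists of *rounds*, each an idle period followed by a sequence of tests. For each round we find $z^*\in\mathcal B(1/2)$ whose free trajectory is $\varepsilon$-robust throughout that sequence. The supervisor moves to $z^*$ during the initial idle period, which is possible because $\tau\ge1$. So $J^*\le k$ after $k$ rounds.

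Averaging the competitive inequality over the environment and letting $k\to\infty$ shows that $R$ is at least any lower bound on the expected number of ejections per round.

**Part (a).** Let
$$n':=\min\Big\{n,\Big\lfloor\frac1{81\varepsilon^2}\Big\rfloor\Big\},\qquad w_0:=\frac1{3\sqrt{n'}},\qquad \ell:=\Big\lfloor\log_3\frac{w_0}\varepsilon\Big\rfloor\ge1 .$$
At the start of a round, assign the interval $[-w_0,w_0]$ to each of the first $n'$ coordinates. Each of these coordinates is tested $\ell$ times.

To test coordinate $i$ with current interval $[c-w,c+w]$, draw a fresh uniform sign $\omega$. Interpolate linearly from the identity to the map
$$x_i\mapsto\frac98\omega+\frac3{2w}(x_i-c),$$
and then back, leaving the other coordinates fixed. The slope is always at least one, so this is the flow of an affine controller.

The test ejects every point with $\omega(x_i-c)\ge0$. The filter's state at the start of the test is independent of $\omega$, so it is ejected with probability at least $1/2$. Replace the interval by its outer third
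$$\{x_i:\omega(x_i-c)\in[-w,-w/3]\}.$$
Points of the new interval satisfy $|x_i|\le5/8$ throughout the test.

Let $z^*$ have the centers of the final intervals as its first $n'$ coordinates, and zeros elsewhere. The final half-widths are at least $\varepsilon$. Every point within $\varepsilon$ of $z^*$ therefore has its tested coordinates in the final intervals, and it has norm at most $1/2$. Along its free trajectory, the norm is at most
$$\sqrt{(5/8)^2+(1/2)^2}<1-\eta.$$
The inverse flow maps back to the start of the round are nonexpansive, so perturbations at later times are covered too. The trajectory from $z^*$ is thus $\varepsilon$-robust, and $R\ge n'\ell/2$.

Put $\chi:=1/(n\varepsilon^2)$. There are two cases.

- If $\chi\ge81$, then $n'=n$ and $\ell\ge\frac12\log_3(\sqrt\chi/3)\ge\frac18\log_3\chi$. Hence $R\ge\frac1{18}n\ln(1+\chi)$.
- If $\chi<81$, then $n'\ge1/(162\varepsilon^2)$. Hence $R\ge n\chi/324\ge\frac1{324}n\ln(1+\chi)$.

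For open-loop commands, use all $n$ coordinates with $w_0:=1/(12n)$ and $\ell:=\lfloor\log_3(w_0/\varepsilon)\rfloor$. We may assume $\ell\ge1$. Test the coordinates cyclically, so that the tested half-width $w\ge3\varepsilon$ is always a largest one.

If $c$ is the center of the current box, the test translates by $\omega(1+w/6)e_i-c$ and back. It ejects every point with $\omega(x_i-c_i)\ge0$. Update the interval as before. At the turning point, every point of the new box has squared norm at most
$$(1-w/6)^2+(n-1)w^2\le1-w/4.$$
By convexity, its clearance is at least $w/8\ge3\varepsilon/8>\eta$ throughout the test. Hence $R\ge n\ell/2$.

**Part (b).** Choose a maximal $3\varepsilon$-separated set $z_1,\dots,z_N$ in $\mathcal B(1/2)$. Comparing volumes gives $N\ge(6\varepsilon)^{-n}$. Let $D_i$ be the closed ball of radius $\varepsilon$ about $z_i$. Let $Z_i$ be the set of points of $\mathcal K$ for which $z_i$ is a nearest center. The compact cells $Z_i$ cover $\mathcal K$, and $Z_i\cap D_j=\emptyset$ for $i\ne j$.

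For every index set $S$, there is a test that vanishes on $\bigcup_{j\in S}D_j$ and ejects all of $\bigcup_{i\notin S}Z_i$. To see this, note that the complement of these disjoint balls is open and connected, because $n\ge2$. Join a point of it by a smooth path in the complement to a point outside $\mathcal K$. Multiply the path velocity by a small bump function that moves along the path. The resulting field vanishes on the balls and ejects a neighborhood of the point. Running it forward and then backward gives a test. By compactness, the concatenation of finitely many such tests ejects all the required cells.

A round starts with $S=\{1,\dots,N\}$. Repeatedly remove one index and run the test for the new $S$, until one index is left. Let $z^*$ be its center. The controller vanishes on the $\varepsilon$-ball about $z^*$ during the whole round, so the constant trajectory at $z^*$ is $\varepsilon$-robust.

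Against a randomized filter, remove a uniformly random index. The filter's state is ejected with probability at least $1/|S|$, where $S$ is taken before the removal. Therefore
$$R\ge\sum_{j=2}^N\frac1j\ge\ln N-1.$$

Against a deterministic filter, choose a cell that contains its state. Remove that index if it is still in $S$, and any index otherwise. Since the filter is deterministic, this defines a fixed environment. All $N-1$ tests eject its state, so $R\ge N-1$. ∎
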